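\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\pmin}{p_{\min}}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Formula for Maximal Quantum Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A short, self-contained proof of Farokhi's formula for maximal quantum leakage is given. The setting is that of the original result: classical data from a finite alphabet is encoded in a quantum state, and an adversary makes a measurement with finitely many outcomes in order to guess a randomized function of the data. The original proof invokes the classical formula for maximal leakage, which rests on the shattering construction. Here, that construction is replaced by rounding. If the data is sampled from a uniform number $U\in[0,1)$, then the uniformly distributed secret $\lfloor NU\rfloor$ is an optimal target for every sufficiently large $N$, whatever the encoding and the measurement. The same secret shows that allowing several guesses does not change the leakage. In finite dimension $d$, attainment by a rank-one measurement with at most $d^2$ outcomes is also proved, using a standard elimination step in place of the theory of extreme measurements.
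\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the proof of a basic formula in the security analysis of quantum systems. Classical data $X$, taking finitely many values, is stored in a quantum state $\rho_A^X$. An adversary measures the state and tries to guess a secret $Z$, which is a randomized function of $X$ that the analyst does not know. Maximal quantum leakage, introduced by Farokhi~\cite{farokhi}, is the logarithm of the largest factor by which a measurement can raise the probability of a correct guess. The main result of~\cite{farokhi} removes the secret from this definition: the largest factor is the supremum of $\sum_y\max_x\tr(\rho_A^xF_y)$ over measurements $\{F_y\}_y$. Two companion theorems state that, in finite dimension $d_A$, the supremum is attained by at most $d_A^2$ rank-one operators, and that the leakage is the same when several guesses are allowed.

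A complete proof of these statements has three tasks. First, it must bound the advantage of the adversary for every secret. This takes one inequality. Second, it must exhibit a secret that meets the bound, for any prior on $X$. This is the substance of the formula, because $Z=X$ generally falls short when the prior is not uniform. Third, for attainment, it must control measurements with arbitrarily many outcomes.

In~\cite{farokhi}, the first two tasks are delegated to the classical theorem of Issa, Wagner, and Kamath~\cite[Theorem~1]{issa}. Its proof uses the \textit{shattering} channel. Each value $x$ is broken into as many symbols as possible of probability $\pmin$, the smallest prior probability, and into a remainder symbol when $\pmin$ does not divide the probability of $x$. This gives a channel defined by cases, with floors and ceilings, whose joint and marginal laws are then computed to find the most likely symbols. It is the simplest previous construction that we know of, and it remains in use~\cite{saeidian,kurri}. Several guesses are handled by a separate theorem~\cite[Theorem~4]{issa}. For the third task, the proof in~\cite{farokhi} follows Davies~\cite{davies} and Holevo~\cite{holevo}, and uses a convexity lemma, the structure of extreme measurements, and Carath\'eodory's theorem.

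This paper presents a proof that needs none of these results. The remainders in shattering come from asking the secret to determine $X$ at all times. That is more than the formula needs. It suffices that each $x$ is determined by \textit{one} most likely value of the secret, and the other values may be ambiguous. Once this is allowed, there is hardly anything to construct:
\begin{quote}
Sample the data from a uniform number $U\in[0,1)$, and let the secret be $Z=\lfloor NU\rfloor$. For every sufficiently large integer $N$, this secret attains the bound.
\end{quote}
The secret is exactly uniform, so every value is a most likely one and there are no cases to distinguish. The only thing to check is that an interval of length at least $2/N$ contains a cell of the grid with spacing $1/N$. A slightly longer interval contains $k$ cells, and this settles the problem with $k$ guesses. For the third task, we show directly that an outcome can be deleted without loss whenever a rank-one measurement has more than $d_A^2$ of them.

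A few remarks on earlier work are in order. The three theorems are due to Farokhi~\cite{farokhi}, building on~\cite{issa}, and our upper bound is the argument of~\cite{issa}. The two conditions under which a value of the secret makes that bound tight are spelled out by Saeidian \textit{et al.}~\cite[proof of Theorem~1]{saeidian}, who meet them by shattering. Closest to our construction is the observation of Wu, Wagner, and Suh~\cite{wu} that a uniform secret which determines $X$ attains maximal leakage. Such a secret exists only when all prior probabilities are rational. P\"a\"akk\"onen~\cite[Proposition~1]{paakkonen} uses equal bins as the target for a continuous uniform input with additive noise, and recovers maximal leakage in the limit of fine bins. Alvim \textit{et al.}~\cite{alvim} reach the same quantity at a fixed prior with a gain function instead of a secret. Our contribution is to round the number from which $X$ is sampled, which is exact at finite $N$ for every prior on a finite alphabet. The deletion step for measurements is not a new technique. It is the textbook step behind Carath\'eodory's theorem, applied directly to the objective, and the rank-one splitting that precedes it is as in~\cite{davies,farokhi}. Later work extends the leakage to a one-parameter family~\cite{yang} and rewrites the formula as a state discrimination problem with equal priors~\cite{farokhixiao,xiao}. The latter results take the formula as their starting point.

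The rest of the paper proceeds as follows. Notation is fixed below. Section~\ref{sec:leakage} defines the leakage and states the three theorems. Section~\ref{sec:properties}, which is not needed for those theorems, records how small the optimal secret and measurement can be. Section~\ref{sec:conc} concludes. All proofs are collected in Appendix~\ref{sec:proofs}, and none of them relies on a cited result.

\subsection{Preliminary Definitions and Notations}
Quantum system $A$ has a complex Hilbert space $\mathcal{H}_A$, whose dimension is denoted by $d_A$ when it is finite. A \textit{density operator} is a positive semi-definite operator of unit trace. A \textit{positive operator-valued measure} (POVM) is a family $F=\{F_y\}_{y\in\Y}$ of positive semi-definite operators with $\sum_yF_y=I$. As in~\cite{farokhi}, the outcome set $\Y$ is finite but its size is unrestricted. Measuring $F$ on state $\rho$ gives outcome $y$ with probability $\tr(\rho F_y)$. A random variable is \textit{discrete} if it takes finitely or countably many values.

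\section{Definition and Evaluation of Maximal Quantum Leakage}\label{sec:leakage}
Throughout, the data $X$ takes values in a finite set $\X$ with probabilities $p_X(x)>0$, and $\pmin:=\min_xp_X(x)$. When $X=x$, system $A$ is prepared in the state $\rho_A^x$. The secret $Z$ is a discrete random variable generated from $X$. The adversary measures a POVM $F$, obtains outcome $Y$, and produces a possibly randomized guess $\widehat Z$ from $Y$. Thus $Z-X-Y-\widehat Z$ is a Markov chain, and
\begin{align}\label{eqn:model}
\Pp\{Y=y\,|\,X=x,Z=z\}=\tr(\rho_A^xF_y).
\end{align}

\begin{definition}[Maximal Quantum Leakage~\cite{farokhi}]\label{def:leakage}
The maximal quantum leakage is
\begin{align}\label{eqn:def}
\mathcal{Q}(X\rightarrow A)_{\rho_A}:=\sup_{F}\sup_{Z,\widehat Z}\log_2\frac{\Pp\{Z=\widehat Z\}}{\max_z\Pp\{Z=z\}},
\end{align}
where $F$ ranges over all POVMs and $(Z,\widehat Z)$ over all secrets and guesses as above.
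\end{definition}

For a positive semi-definite operator $E$ and a POVM $F$, write
\begin{align*}
f(E):=\max_{x\in\X}\tr(\rho_A^xE),\qquad g(F):=\sum_{y\in\Y}f(F_y).
\end{align*}
The main theorem is the following. It places no restriction on the dimension of $\mathcal{H}_A$.

\begin{theorem}\label{tho:formula}
The maximal quantum leakage satisfies
\begin{align}\label{eqn:formula}
\mathcal{Q}(X\rightarrow A)_{\rho_A}=\sup_F\log_2\bigg(\sum_{y\in\Y}\max_{x\in\X}\tr(\rho_A^xF_y)\bigg).
\end{align}
More precisely, for every POVM $F$, the inner supremum in~\eqref{eqn:def} equals $\log_2g(F)$. For every integer $N\geq2/\pmin$, it is attained by a secret that is uniform on $N$ values and whose joint law with $X$ depends only on $p_X$ and $N$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{proof:formula}.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}
\foreach \z in {0,3,5} {\fill[gray!35] (\z,0) rectangle (\z+1,0.5);}
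\foreach \z in {0,...,6} {\draw (\z,0) rectangle (\z+1,0.5); \node at (\z+0.5,0.25) {\z};}
\draw (0,0.7) rectangle (2.45,1.2);
\draw (2.45,0.7) rectangle (4.55,1.2);
\draw (4.55,0.7) rectangle (7,1.2);
\node at (1.225,0.95) {$J_1$};
\node at (3.5,0.95) {$J_2$};
\node at (5.775,0.95) {$J_3$};
\node at (-0.4,0.95) {$X$};
\node at (-0.4,0.25) {$Z$};
\end{tikzpicture}
\caption{The data and the secret as functions of one uniform number, for $p_X=(0.35,0.3,0.35)$ and $N=7$. The adversary only ever guesses a shaded cell.}
\label{fig:grid}
\end{figure}

Fig.~\ref{fig:grid} shows the optimal secret. The unit interval is divided once into intervals $J_x$ of lengths $p_X(x)$, and once into $N$ equal cells. The adversary finds the value $x$ under which the observed outcome is most likely and names a cell inside $J_x$. Cells that straddle a boundary do no harm, since they are never guessed and are no more likely than the others. Taking $N$ to be a power of two shows that the worst-case secret can be a uniformly random bit string.

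The next theorem shows that the remaining supremum in~\eqref{eqn:formula} is a maximum in finite dimension.

\begin{theorem}\label{tho:size}
If $\mathcal{H}_A$ has finite dimension $d_A$, the supremum in~\eqref{eqn:formula} is attained by a POVM consisting of at most $d_A^2$ operators, each of rank one.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{proof:size}.
\end{proof}

Finally, let the adversary produce $k\geq1$ guesses $\widehat Z_1,\dots,\widehat Z_k$ from $Y$, and compare their success with that of the best $k$ blind guesses.

\begin{definition}[$k$-Maximal Quantum Leakage~\cite{farokhi}]
The leakage with $k$ guesses is
\begin{align}
\mathcal{Q}^{(k)}&(X\rightarrow A)_{\rho_A}\nonumber\\
&:=\sup_F\sup_{Z,\widehat Z_1,\dots,\widehat Z_k}\log_2\frac{\Pp\{\exists j:Z=\widehat Z_j\}}{\max_{|S|\leq k}\Pp\{Z\in S\}},\label{eqn:defk}
\end{align}
where $S$ ranges over sets of values of $Z$.
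\end{definition}

\begin{theorem}\label{tho:k}
For every $k\geq1$, $\mathcal{Q}^{(k)}(X\rightarrow A)_{\rho_A}=\mathcal{Q}(X\rightarrow A)_{\rho_A}$. The secret of Theorem~\ref{tho:formula} attains the inner supremum in~\eqref{eqn:defk} whenever $N\geq(k+1)/\pmin$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{proof:k}.
\end{proof}

\section{Properties of the Optimal Secret and Measurement}\label{sec:properties}
In this section, we check that the simple constructions lose little. We begin with the size of the secret.

\begin{definition}[Universality]
For a fixed prior $p_X$, a secret $Z$ is $k$-universal if, for every encoding in any dimension and every POVM $F$, some $k$ guesses make the ratio in~\eqref{eqn:defk} equal to $g(F)$.
\end{definition}

\begin{proposition}\label{prop:secret}
Let $|\X|\geq2$. A $k$-universal secret with at most $N$ values exists if and only if $N\geq k/\pmin$. In that case, it can be chosen uniform on $N$ values.
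\end{proposition}

\begin{proof}
Given in Appendix~\ref{proof:secret}.
\end{proof}

The smallest size is reached by the same rounding, after rearranging the sets $J_x$. For one guess, this size is $\lceil1/\pmin\rceil$, whereas shattering uses $\sum_x\lceil p_X(x)/\pmin\rceil$ values. For the prior in Fig.~\ref{fig:grid}, these numbers are four and five, respectively.

The bound on the measurement cannot be lowered either. The example uses the standard construction of a minimal informationally complete POVM~\cite{caves}.

\begin{proposition}\label{prop:sharp}
For every finite $d_A$, there is an encoding with $|\X|=d_A^2$ for which every POVM attaining~\eqref{eqn:formula} has at least $d_A^2$ nonzero elements.
\end{proposition}

\begin{proof}
Given in Appendix~\ref{proof:sharp}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
We proved the formula for maximal quantum leakage of data on a finite alphabet, for one guess and for several, by rounding the uniform number that generates the data. Commuting states reproduce any classical channel, so the argument also proves the classical finite-alphabet formula of~\cite{issa} without shattering. In finite dimension, we obtained an optimal rank-one measurement by splitting and deleting outcomes. Two directions are not addressed here:
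\begin{itemize}
\item \textit{Other Gain Functions}: Shattering also appears in the analysis of guesswork leakage~\cite{kurri}. It would be useful to know whether a rounded secret shortens that analysis, or the one for maximal $\alpha$-leakage~\cite{yang}.
\item \textit{Restricted Secrets}: A universal secret needs at least $1/\pmin$ values, which is large for a skewed prior. Bounding the size of the secret gives a leakage that can depend on the prior, and our proof does not evaluate it.
\end{itemize}

\appendix

\section{Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{tho:formula}: Establishing the Formula}\label{proof:formula}
Fix a POVM $F$. For any secret and guess, let $q(z|y)$ be the probability of guessing $z$ on outcome $y$, and let $\beta:=\max_z\Pp\{Z=z\}$. By the Markov property and~\eqref{eqn:model},
\begin{align}
\Pp&\{Z=\widehat Z\}\nonumber\\
&=\sum_{y,z}q(z|y)\sum_x\Pp\{X=x,Z=z\}\tr(\rho_A^xF_y).\label{eqn:success}
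\end{align}
The inner sum is at most $\Pp\{Z=z\}f(F_y)\leq\beta f(F_y)$. Since $\sum_zq(z|y)=1$, we get $\Pp\{Z=\widehat Z\}\leq\beta g(F)$.

For equality, partition $[0,1)$ into half-open intervals $J_x$ of lengths $p_X(x)$. Given $X=x$, draw $U$ uniformly from $J_x$ using fresh randomness, and set
\begin{align*}
Z:=\lfloor NU\rfloor.
\end{align*}
Then $U$ is uniform on $[0,1)$, so $Z$ is uniform on $\{0,\dots,N-1\}$ and $\beta=1/N$. Each $J_x$ has length at least $2/N$, so it contains a cell $[z_x/N,(z_x+1)/N)$ with $z_x$ an integer. Hence $Z=z_x$ implies $X=x$. On outcome $y$, guess $z_x$ for an $x$ that maximizes $\tr(\rho_A^xF_y)$. For this guess, the inner sum in~\eqref{eqn:success} reduces to the single term $f(F_y)/N$, and therefore $\Pp\{Z=\widehat Z\}=\beta g(F)$. Taking logarithms and the supremum over $F$ gives~\eqref{eqn:formula}.\qed

\subsection{Proof of Theorem~\ref{tho:size}: Establishing Attainment}\label{proof:size}
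Being a maximum of finitely many linear functions, $f$ is continuous and satisfies $f(E+E')\leq f(E)+f(E')$ and $f(tE)=tf(E)$ for $t\geq0$. Take any POVM, discard its zero elements, and split the others into rank-one operators by spectral decomposition. This does not decrease $g$. Call the result $F$.

If $F$ has more than $d_A^2$ elements, then $\sum_yc_yF_y=0$ for some real $c\neq0$, because the Hermitian operators form a real space of dimension $d_A^2$. Replacing $c$ by $-c$ if necessary, assume $\sum_yc_yf(F_y)\leq0$. Some $c_y$ is positive, since $\sum_yc_y\tr(F_y)=0$ and all these traces are positive. Scale $c$ so that $\max_yc_y=1$. Then $F':=\{(1-c_y)F_y\}_y$ is a POVM with at least one zero element, and
\begin{align*}
g(F')=g(F)-\sum_yc_yf(F_y)\geq g(F).
\end{align*}
Discard the zeros and repeat until at most $d_A^2$ elements remain.

It therefore suffices to maximize $g$ over the POVMs $\{|v_y\rangle\langle v_y|\}_{y=1}^{d_A^2}$, where zero vectors are allowed. The admissible tuples of vectors form a closed set, which is bounded because $\sum_y\|v_y\|^2=\tr(I)=d_A$. So the maximum is attained, and discarding the zero elements of a maximizer gives the required POVM.\qed

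\subsection{Proof of Theorem~\ref{tho:k}: Effect of Several Guesses}\label{proof:k}
Fix $F$. Let $q(S|y)$ be the probability that the set of guesses is $S$ on outcome $y$, and let $\beta_k:=\max_{|S|\leq k}\Pp\{Z\in S\}$. As in~\eqref{eqn:success}, the probability of success is
\begin{align}\label{eqn:successk}
\sum_{y,S}q(S|y)\sum_x\Pp\{X=x,Z\in S\}\tr(\rho_A^xF_y).
\end{align}
The inner sum is at most $\beta_kf(F_y)$, so the total is at most $\beta_kg(F)$. For $Z=\lfloor NU\rfloor$ with $N\geq(k+1)/\pmin$, we have $\beta_k=k/N$, and each $J_x$ contains $k$ cells. On outcome $y$, guess the $k$ cells in $J_x$ for an $x$ that maximizes $\tr(\rho_A^xF_y)$. The inner sum is then $(k/N)f(F_y)$, and the total is $\beta_kg(F)$. Thus the inner suprema in~\eqref{eqn:def} and~\eqref{eqn:defk} both equal $\log_2g(F)$.\qed

\subsection{Proof of Proposition~\ref{prop:secret}: Size of the Secret}\label{proof:secret}
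Suppose $N\geq k/\pmin$, so that $N\geq k|\X|$. Give each $x$ its own $k$ cells, and divide the rest of $[0,1)$ into intervals of lengths $p_X(x)-k/N\geq0$. Let $J_x$ be the union of the cells and the interval belonging to $x$. The sets $J_x$ partition $[0,1)$, have measures $p_X(x)$, and contain $k$ cells each. Appendix~\ref{proof:k} uses nothing else about them, so $\lfloor NU\rfloor$ is $k$-universal.

Conversely, let $Z$ be $k$-universal with at most $N$ values. Encode $X$ in an orthonormal basis and measure in that basis, so that $Y=X$ and $g(F)=|\X|$. By universality and~\eqref{eqn:successk},
\begin{align*}
|\X|\beta_k\leq\sum_x\min\{p_X(x),\beta_k\},
\end{align*}
which forces $\beta_k\leq\pmin<1$. The $k$ most likely values of $Z$ have total probability $\beta_k\geq\min\{1,k/N\}$. Hence $k/N\leq\pmin$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}: Size of the Measurement}\label{proof:sharp}
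Rank-one projectors span the Hermitian operators, so we can choose a basis $\{P_x\}_{x=1}^{d_A^2}$ among them. The sum $T:=\sum_xP_x$ is invertible, because a vector in its kernel is annihilated by every $P_x$ and hence by $I$. The operators $E_x:=T^{-1/2}P_xT^{-1/2}$ are linearly independent, have rank one, and sum to $I$. Let $\rho_A^x:=E_x/\tr(E_x)$.

Each $\rho_A^x$ is a rank-one projector, so $f(F_y)\leq\tr(F_y)$, with equality exactly when $F_y$ is a nonnegative multiple of some $E_x$. Therefore $g(F)\leq d_A$, the POVM $\{E_x\}_x$ attains this value, and every maximizer consists of multiples of the $E_x$. Since $I=\sum_xE_x$ is the unique expansion of $I$ in these operators, a nonzero multiple of each $E_x$ must occur.\qed

\end{document}
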